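# Universal recursive estimation of the transition kernel of a recurrent piecewise-deterministic Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the transition density $q$ of a piecewise-deterministic Markov process from a single trajectory. Azaïs proved consistency and a central limit theorem for a recursive kernel estimator at interior points, under Doeblin's condition and Lipschitz assumptions on the characteristics. We introduce a recursive estimator whose bandwidth is driven by the number of jumps retained near the point of interest. Suppose only that the pre-jump locations form a Harris recurrent chain with a locally finite invariant measure. Then this estimator is strongly consistent almost everywhere for every measurable $q$, including on the boundary of the state space. Under a Hölder condition at the point, it is also asymptotically normal. The chain may be null recurrent, and no condition is placed on its return times. Without local finiteness, no estimator is universally consistent. We also determine the exact range of bandwidth exponents for the consistency of Azaïs's estimator.

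## 1. Introduction

This paper deals with the recursive estimation of the transition kernel of a piecewise-deterministic Markov process (PDMP) from one long trajectory, when nothing is known about the smoothness of the model or about its speed of mixing.

A PDMP in the sense of Davis [10] follows a flow $\Phi$ in an open set $E\subset\mathbf R^d$. It jumps at rate $\lambda$, and also whenever it reaches $\partial E$. A jump from $x$ lands according to a density $q(x,\cdot)$. Azaïs [5] estimated $q$ by a ratio of two recursive kernel estimators, with bandwidths of order $j^{-\beta}$ in the numerator and $j^{-\alpha}$ in the denominator. He assumed Doeblin's condition, together with Lipschitz conditions on the flow, its Jacobian, the backward exit time, the inter-jump density and $q$. He obtained strong consistency at interior points for $\alpha d<1$ and $8\beta d<1$. Under one more assumption he proved a central limit theorem, whose constraints on $(\alpha,\beta)$ force a normalization smaller than $n^{1/(8d+4)}$. Later nonparametric work on PDMPs has mostly concerned the jump rate, again for smooth ergodic models; see [8] and the review in [7].

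More is known for ordinary Markov chains. Athreya and Atuncar [3] replaced Doeblin's condition by Harris recurrence, using regeneration. Azaïs, Delyon and Portier [6] proved uniform convergence of kernel estimators under a moment condition on return times. In the null recurrent case, the limit laws of Karlsen and Tjøstheim [14] require a tail condition on return times, and those of Ueltzhöfer [21] for Lévy kernels require the Darling–Kac condition. Yakowitz [24], Guerre [12], and Delattre and Gaïffas [11] need little or nothing about the dependence, but their targets are continuous. Sart [20] assumes nothing about the chain, and bounds an integrated empirical Hellinger loss. For targets that are merely measurable, pointwise strong consistency is known for independent data [22] and under quantitative mixing conditions [15]. For general ergodic data, Adams and Nobel [1] showed that consistent density estimation is impossible.

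We remove the smoothness and mixing assumptions together. We assume that the pre-jump chain is Harris recurrent, and we work where its invariant measure $\pi$ is locally finite.

1. A new recursive estimator converges almost surely at $\pi\otimes\mathrm{Leb}$-almost every point, for every measurable $q$ (Theorem 2.3).
2. Under a Hölder condition at the point, it satisfies a central limit theorem with an observable normalization. No moment or tail condition on return times is needed (Theorem 2.4).
3. Local finiteness cannot be dropped, whatever the estimator (Theorem 2.5).
4. For the estimator of [5], the exact conditions are $\alpha d<1$ and $2\beta d<1$, and positive recurrence is enough at almost every point (Theorem 2.6).

To our knowledge, the first three statements are new even for ordinary Markov chains, which correspond to a constant flow.

Forced jumps give $\pi$ a singular part on $\partial E$, and this is why [5] stays away from the boundary. Our first two theorems allow $\pi$ to be singular in any way, so they also recover the law of the forced jumps.

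The proofs use the splitting technique of Athreya–Ney [4] and Nummelin [19], with two further ingredients. The first is an inequality that controls the truncated second moments of an occupation measure, at all positions and scales at once, by its total mass (Lemma A.2). The second shows that a renewal count is asymptotically uncorrelated with bounded martingales that move little during each cycle, whatever the law of the cycle lengths (Lemma C.1).

Section 2 gives the model and the results, and Section 3 an example. The proofs are in Appendices A to D.

## 2. Problem formulation

### 2.1. Definition of a PDMP

Let $\Phi$ be a measurable flow, continuous in time, and let $t^+(z)$ be the time at which $\Phi_z(\cdot)$ first reaches $\partial E$. Given the post-jump location $Z_{n-1}=z\in E$, the next inter-jump time $S_n$ has survival function
$$t\mapsto \exp\Big(-\int_0^t\lambda(\Phi_z(u))\,du\Big)\mathbf 1_{\{t<t^+(z)\}}.$$
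We suppose that $S_n$ is almost surely finite. The pre-jump location is $Z_n^-=\Phi_z(S_n)\in\overline E$, and its conditional law is denoted by $P(z,\cdot)$. Then $Z_n$ is drawn from $Q(Z_n^-,dy)=q(Z_n^-,y)\,dy$. Here $q$ is a Borel function on $\overline E\times\mathbf R^d$ which vanishes for $y\notin E$.

Thus $(Z_n^-)$ is a Markov chain with kernel $\mathcal R=QP$. We observe the first $n$ jumps.

**Assumption 2.1.** The chain $(Z_n^-)$ is Harris recurrent, possibly after restriction to an absorbing Borel set that contains $Z_1^-$ almost surely.

We write $\pi$ for its $\sigma$-finite invariant measure, normalized to be a probability when it is finite. We write $O$ for the set of points of $\overline E$ that have a neighborhood of finite $\pi$-measure. If $\pi$ is finite, then $O=\overline E$.

**Remark 2.2.** Doeblin's condition, namely $\mathcal R^k(x,\cdot)\ge\varepsilon\mu_0$ for all $x$ and some $k$, $\varepsilon>0$ and probability $\mu_0$, implies Assumption 2.1.

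The assumption also holds whenever $(Z_n^-)$ is stationary and ergodic, with marginal law $\pi$. Indeed, let $\varpi$ be a probability equivalent to Lebesgue measure on $E$. Every $\mathcal R(x,\cdot)$, and therefore $\pi$, is absolutely continuous with respect to $\varpi P$. The $\pi$-full set $\{d\pi/d(\varpi P)>0\}$ contains a full absorbing set, on which $\mathcal R(x,\cdot)\ll\pi$. Birkhoff's theorem gives Harris recurrence on that set.

**Further notation.** The kernel $K$ is a bounded probability density supported in the ball $B(0,\delta)$, and $\tau^2=\int K^2$. In any dimension, $C_k(x)$ is the half-open dyadic cube of side $2^{-k}$ that contains $x$. For $0<s\le1$, we say that $q$ is *$s$-Hölder at $(x,y)$* if
$$|q(u,v)-q(x,y)|\le C(|u-x|+|v-y|)^s$$
for all $(u,v)\in\overline E\times\mathbf R^d$ near $(x,y)$.

### 2.2. Main results

Fix $0<\gamma<1/d$, and put $k(i)=\lfloor\gamma\log_2 i\rfloor$ and $b_i=2^{-k(i)}\asymp i^{-\gamma}$. For $x\in\overline E$, we retain the jumps with indices
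$$j_i=\min\{j>j_{i-1}:\ Z_j^-\in C_{k(i)}(x)\},\qquad j_0=0.$$
Let $m_n=\#\{i\ge1:j_i\le n\}$. With the convention $0/0=0$, define
$$\widetilde q_n(x,y)=\frac1{m_n}\sum_{i=1}^{m_n}\frac1{b_i^d}K\Big(\frac{Z_{j_i}-y}{b_i}\Big),\qquad \Sigma_m^2=\sum_{i=1}^m b_i^{-d}.$$
Updating the estimator at $(x,y)$ requires only its current value and $m_n$. It is the Wolverton–Wagner estimator [23] applied to the retained jumps. Sampling at successive returns to shrinking cells is an idea used in another setting by Morvai, Yakowitz and Györfi [17].

In the statements below, the exceptional event of probability zero may depend on the point.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds.*

*(i) For $\pi\otimes\mathrm{Leb}$-almost every $(x,y)\in O\times\mathbf R^d$, we have $\widetilde q_n(x,y)\to q(x,y)$ almost surely.*

*(ii) For $\pi$-almost every $x\in O$, we have $\int|\widetilde q_n(x,y)-q(x,y)|\,dy\to0$ almost surely.*

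*(iii) The convergence in (i) also holds at every continuity point $(x,y)$ of $q$ such that $\pi(C_k(x))>0$ for all $k$.*

The proof is in Appendix B.1.

**Theorem 2.4.** *Under Assumption 2.1, the following holds for $\pi$-almost every $x\in O$. For every $y$ and $s$ such that $q$ is $s$-Hölder at $(x,y)$ and $\gamma>1/(d+2s)$,*
$$\frac{m_n}{\Sigma_{m_n}}\big(\widetilde q_n(x,y)-q(x,y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\tau^2q(x,y)\big).$$
*If $\gamma=1/(d+2s)$, the left-hand side is bounded in probability. If $\pi$ is finite and $\pi(C_k(x))\asymp2^{-\kappa k}$, then almost surely*
$$m_n/\Sigma_{m_n}\asymp n^{(1-\gamma d)/(2+2\gamma\kappa)}.$$

The proof is in Appendix C.

In the last situation, the choice $\gamma=1/(d+2s)$ gives an error $O_{\mathbf P}(n^{-s/(2s+d+\kappa)})$, without knowledge of $\kappa$. Where $\pi$ has a positive density, $\kappa=d$ almost everywhere. The exponent is then the pointwise minimax exponent for conditional density estimation from independent data [9]. For Lipschitz $q$ it equals $1/(2d+2)$, against less than $1/(8d+4)$ in [5].

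**Theorem 2.5.** *Let $E=(0,1)$, $\Phi_z(t)=z$ and $\lambda=1$. Let $q_n^*(x,y)$ be any jointly measurable estimators based on the trajectory up to the $n$th jump. Then there are a density $q$ and an initial law, satisfying Assumption 2.1, such that $q_n^*(x,y)$ fails to converge in probability to $q(x,y)$ on a set of positive $\pi\otimes\mathrm{Leb}$-measure.*

The proof is in Appendix B.2.

Finally, we return to the estimator of [5]. Up to a shift of the index $n$, it is
$$\widehat q_n(x,y)=\frac{\sum_{j\le n}w_j^{-2d}K\big(\frac{Z_j^--x}{w_j}\big)K\big(\frac{Z_j-y}{w_j}\big)}{\sum_{j\le n}v_j^{-d}K\big(\frac{Z_j^--x}{v_j}\big)},\qquad v_j=v_1j^{-\alpha},\quad w_j=w_1j^{-\beta},$$
with $v_1,w_1,\alpha,\beta>0$. We set it to zero when the denominator vanishes.

**Theorem 2.6.** *Suppose that Assumption 2.1 holds with $\pi$ finite. Let $p$ be the density of the absolutely continuous part of $\pi$.*

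*(i) If $\alpha d<1$ and $2\beta d<1$, then $\widehat q_n(x,y)\to q(x,y)$ almost surely, for Lebesgue-almost every $(x,y)$ with $p(x)>0$.*

*(ii) Let $v_j=w_j$ and $1/(2d+2s)<\beta<1/(2d)$. For almost every $x$ with $p(x)>0$, and every $y$ such that $q$ is $s$-Hölder at $(x,y)$,*
$$\sqrt{nw_n^{2d}}\,\big(\widehat q_n(x,y)-q(x,y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\frac{\tau^4q(x,y)}{(1+2\beta d)\,p(x)}\Big).$$

*(iii) Suppose that Doeblin's condition holds, that $\pi$ has a continuous density $p$ on $E$, and that $q$ is continuous on $E^2$. Then (i) and (ii) hold with no exceptional point in $E^2$.*

*(iv) If $\alpha d\ge1$ or $2\beta d\ge1$, there is a PDMP as in (iii) for which strong consistency fails on a nonempty open subset of $\{(x,y)\in E^2:p(x)>0\}$.*

The proof is in Appendix D. The hypotheses of [5] imply those of (iii), so this theorem contains the consistency theorem of [5].

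## 3. An example

Consider a stock that is consumed at unit speed and is replenished at unit rate, as well as whenever it is empty. Thus $E=(0,\infty)$, $\Phi_z(t)=z-t$ and $\lambda=1$. The quantity delivered at level $x$ has a density $g_x$ on $(0,\infty)$, so that $q(x,y)=g_x(y-x)$. We only suppose that $g_x(u)$ is jointly measurable, and that all these laws are stochastically dominated by a variable $J$ with $\mathbf EJ\le1$.

The chain $(Z_n^-)$ is dominated by the Lindley recursion $W_{n+1}=(W_n+J_n-e_n)^+$, where the $J_n$ are copies of $J$ and the $e_n$ are standard exponential, all independent. It therefore visits $0$ infinitely often from every starting point, and Assumption 2.1 holds. Moreover,
$$\infty>\pi(\{0\})=\int\mathcal R(x,\{0\})\,\pi(dx)\ge\mathbf E[e^{-J}]\int e^{-x}\pi(dx),$$
so $O=[0,\infty)$.

Theorems 2.3 and 2.4 thus apply, in particular at the boundary point $x=0$, which is an atom of $\pi$. Doeblin's condition always fails here, since a large stock is unlikely to be consumed within a bounded number of jumps. The chain is null recurrent when every $g_x$ is the density of $J$ and $\mathbf EJ=1$.

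## Appendix A. Local occupation of the chain $(Z_n^-,Z_n)$

Assumption 2.1 is in force throughout this appendix.

### A.1. Some properties of $(Z_n^-,Z_n)$

The chain $Y_n=(Z_n^-,Z_n)$ has the invariant measure $\eta(dx,dy)=\pi(dx)q(x,y)\,dy$. It is Harris recurrent on an absorbing set. Indeed, if $\eta(B)>0$, then for some $\varepsilon>0$ the set of $x$ whose section satisfies $Q(x,B_x)\ge\varepsilon$ has positive $\pi$-measure. This set is visited infinitely often, and the conditional Borel–Cantelli lemma applies.

Attach to each time $j\ge1$ a uniform variable, independent of everything else. Let $\mathcal G_j$ be generated by $Z_0,Y_1,\dots,Y_j$ and the first $j$ uniform variables.

**Lemma A.1.** *There are finite $(\mathcal G_j)$-stopping times $0=\sigma_0<\sigma_1<\cdots$ such that the cycles $\mathcal C_i=(Y_j)_{\sigma_i\le j<\sigma_{i+1}}$, $i\ge1$, have the following properties.*

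*(a) The sequence $(\mathcal C_i,\mathcal C_{i+1},\dots)$ is independent of $\mathcal H_i=\mathcal G_{\sigma_{i-1}}\vee\sigma(\sigma_i)$. Its law depends neither on $i$ nor on the initial law.*

*(b) $\mathbf E\sum_{\sigma_1\le j<\sigma_2}\delta_{Y_j}=c\,\eta$ for some $c\in(0,\infty)$.*

*Proof.* This is the splitting of [4, 19], with the coins tossed afterwards as in [18]. Let $\Pi$ be the kernel of $Y$. By [16, Theorem 5.2.2], there are a set $F$ with $\eta(F)>0$, an integer $r\ge1$, a number $\varepsilon>0$ and a probability $\chi$ such that $\Pi^r(z,\cdot)\ge\varepsilon\chi$ for $z\in F$.

Wait for a visit to $F$, say at time $t$. Declare $t+r$ a regeneration time if its uniform variable is smaller than $\varepsilon\frac{d\chi}{d\Pi^r(Y_t,\cdot)}(Y_{t+r})$. In either case, resume waiting at time $t+r$. Given $\mathcal G_t$, the trial succeeds with probability $\varepsilon$, and on success $Y_{t+r}$ has law $\chi$. The trial that produces $\sigma_i$ starts at time $\sigma_i-r\ge\sigma_{i-1}$, so the strong Markov property gives (a).

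The mean occupation measure of a cycle is $\sigma$-finite and invariant, and such a measure is unique up to a constant [2, Section VII.3]. This gives (b). ∎

Note that $\mathcal H_i\subset\mathcal G_{\sigma_i}\subset\mathcal H_{i+1}$, and that $\mathcal C_i$ is $\mathcal H_{i+2}$-measurable. The lengths $L_i=\sigma_{i+1}-\sigma_i$, $i\ge1$, are i.i.d. Put
$$\iota_t=\#\{i\ge1:\sigma_i\le t\},\qquad\Lambda_t=c\,\iota_t.$$
If $\pi$ is a probability, then $c=\mathbf EL_1$ and $\Lambda_t/t\to1$ almost surely.

The next inequality replaces all moment conditions on the cycles.

**Lemma A.2.** *For every finite measure $\xi$ on $\mathbf R^D$ and every $\theta>1$,*
$$\sum_{k\ge0}\theta^{-k}\sum_{C}\big(\xi(C)\wedge\theta^k\big)^2\le\frac{2\theta}{\theta-1}\,\xi(\mathbf R^D),$$
*where the inner sum runs over the dyadic cubes of side $2^{-k}$.*

*Proof.* Put $t_k(u)=\theta^{-k}\xi(C_k(u))$. The left-hand side equals
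$$\int\sum_k\min\{t_k(u),1/t_k(u)\}\,\xi(du).$$
Since $t_{k+1}(u)\le t_k(u)/\theta$, the terms with $t_k(u)\le1$ sum to at most $\theta/(\theta-1)$. So do the terms with $t_k(u)>1$. ∎

### A.2. A law of large numbers in shrinking windows

We treat three settings together. In each, $V_j$ takes values in $\mathbf R^D=\mathbf R^{d_1}\times\mathbf R^{d_2}$, and $\nu$ is the restriction of its invariant measure ($\pi$ or $\eta$) to a set $W$. The function $f$ is the density of the absolutely continuous part of $\nu$ with respect to a reference measure $\mu$. In the first two settings, $C_*$ is a dyadic cube with $\pi(C_*)<\infty$.

| Setting | $V_j$ | $(d_1,d_2)$ | $W$ | $\mu$ | $f$ |
|---|---|---|---|---|---|
| (S1) | $Z_j^-$ | $(d,0)$ | $C_*$ | $\mathbf 1_{C_*}\pi$ | $1$ |
| (S2) | $Y_j$ | $(d,d)$ | $C_*\times\mathbf R^d$ | $(\mathbf 1_{C_*}\pi)\otimes\mathrm{Leb}$ | $q$ |
| (S3), $\pi$ finite | $Z_j^-$ or $Y_j$ | $(0,D)$ | $\mathbf R^D$ | $\mathrm{Leb}$ | $p$ or $pq$ |

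The measure $\nu$ is always finite. Let $\xi_i$ be the restriction to $W$ of $\sum_{\sigma_i\le j<\sigma_{i+1}}\delta_{V_j}$, so that $\mathbf E\xi_i=c\nu$. Let $\nu_\ell=\mathbf E[\xi_1\mathbf 1_{\{L_1>\ell\}}]$.

Fix $\varrho>0$ and $\theta>1$. For $z=(z_1,z_2)$, put
$$R_k=R_k(z)=C_k(z_1)\times B(z_2,\varrho2^{-k}),\qquad n_k=\theta^k/\mu(R_k),$$
where a factor of dimension zero is omitted. We have $\mu(R_k(z))=c_\varrho\,\mu(C_k(z))$ for a constant $c_\varrho>0$. For $\mu$-almost every $z$, all these numbers are positive and $R_k\subset W$ for large $k$.

**Lemma A.3.** *For $\mu$-almost every $z$,*
$$|\nu-f(z)\mu|(R_k)=o(\mu(R_k)),\tag{A.1}$$
$$\lim_{\ell\to\infty}\limsup_{k\to\infty}\ \nu_\ell(R_k)/\mu(R_k)=0,\tag{A.2}$$
$$\sum_kn_k\theta^{-2k}\,\mathbf E\big[(\xi_1(R_k)\wedge\theta^k)^2\big]<\infty.\tag{A.3}$$

*Proof.* If $l\ge k$ and $R_l(z')$ meets $R_k(z)$, then $R_l(z')$ is contained in $C_k(z_1)\times B(z_2,3\varrho2^{-k})$. This set has measure $3^{d_2}\mu(R_k(z))$. Vitali's covering argument therefore gives the weak $(1,1)$ maximal inequality for these windows. Since $\mu$ is a Radon measure and the windows shrink to points, Lebesgue's differentiation theorem for finite measures follows in the usual way. This proves (A.1).

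For the same reason, $\nu_\ell(R_k)/\mu(R_k)$ converges almost everywhere to the density $f_\ell$ of the absolutely continuous part of $\nu_\ell$. The $f_\ell$ decrease, and $\int f_\ell\,d\mu\le\nu_\ell(W)\to0$. This proves (A.2).

When $z$ lies in a dyadic cube $C$ of side $2^{-k}$, the window $R_k(z)$ is covered by $J=(2\lceil\varrho\rceil+1)^{d_2}$ neighboring translates of $C$. Hence
$$\int n_k(z)\theta^{-2k}\big(\xi_1(R_k(z))\wedge\theta^k\big)^2\mu(dz)\le\frac{J^2}{c_\varrho}\,\theta^{-k}\sum_C\big(\xi_1(C)\wedge\theta^k\big)^2.$$
Sum over $k$ and take expectations. The result is finite by Lemma A.2, because $\mathbf E\xi_1(W)<\infty$. This proves (A.3). ∎

**Proposition A.4.** *The following holds for $\mu$-almost every $z$. Let $g_{k,j}$, defined for large $k$ and all $j\ge1$, be deterministic probability densities with respect to $\mu$. Suppose that, for some constant $A$,*
$$g_{k,j}\le\frac{A\,\mathbf 1_{R_k}}{\mu(R_k)},\qquad\lim_{k\to\infty}\sup_j\|g_{k,j+1}-g_{k,j}\|_{L^1(\mu)}=0.$$
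*Then almost surely, for every $T>0$,*
$$\sup_{t:\ \Lambda_t\le Tn_k}\Big|\sum_{j=1}^tg_{k,j}(V_j)-f(z)\Lambda_t\Big|=o(n_k).$$

*Proof.* Take $z$ as in Lemma A.3, and put
$$X_{k,i}=\sum_{\sigma_i\le j<\sigma_{i+1}}g_{k,j}(V_j),\qquad X'_{k,i}=X_{k,i}\mathbf 1_{\{\xi_i(R_k)\le\theta^k\}}.$$
The indices $j<\sigma_1$ contribute at most $A\sigma_1\theta^{-k}n_k=o(n_k)$. All terms are nonnegative and $n_k\to\infty$. It is therefore enough to prove that, for each integer $T$,
$$\max_{m\le Tn_k}\Big|\sum_{i=1}^m\big(X_{k,i}-cf(z)\big)\Big|=o(n_k)\quad\text{a.s.}\tag{A.4}$$

*Truncation.* The probability that $X_{k,i}\ne X'_{k,i}$ for some $i\le Tn_k$ is at most $Tn_k\mathbf P(\xi_1(R_k)>\theta^k)$. This is summable by (A.3), so we may replace $X$ by $X'$.

*Fluctuations.* The variables $X'_{k,i}-\mathbf E[X'_{k,i}\mid\mathcal H_i]$ are martingale differences along the even indices, and also along the odd indices. Moreover $X'_{k,i}/n_k\le A\theta^{-k}(\xi_i(R_k)\wedge\theta^k)$. Doob's inequality gives
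$$\mathbf E\max_{m\le Tn_k}\Big|\frac1{n_k}\sum_{i\le m}\big(X'_{k,i}-\mathbf E[X'_{k,i}\mid\mathcal H_i]\big)\Big|^2\le8A^2Tn_k\theta^{-2k}\,\mathbf E\big[(\xi_1(R_k)\wedge\theta^k)^2\big].$$
This is also summable, so the maximum tends to zero almost surely.

*Means.* By Lemma A.1(a), $\mathbf E[X'_{k,i}\mid\mathcal H_i]=e_k(\sigma_i)$, where
$$e_k(t)=\mathbf E\Big[\mathbf 1_{\{\xi_1(R_k)\le\theta^k\}}\sum_{0\le l<L_1}g_{k,t+l}(V_{\sigma_1+l})\Big].$$
If $\theta^k\ge\ell$, there is no truncation on $\{L_1\le\ell\}$. Splitting according to this event gives
$$|e_k(t)-c\nu(g_{k,t})|\le A\,\frac{\nu_\ell(R_k)}{\mu(R_k)}+c\sum_{l<\ell}\nu\big(|g_{k,t+l}-g_{k,t}|\big).$$
By (A.1), $\nu(g)=f(z)\mu(g)+o(1)$ uniformly over functions with $|g|\le A\mathbf 1_{R_k}/\mu(R_k)$. Hence $\nu(g_{k,t})\to f(z)$ and the last sum tends to zero, both uniformly in $t$. Letting $\ell\to\infty$ and using (A.2), we get $\sup_t|e_k(t)-cf(z)|\to0$. This proves (A.4). ∎

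## Appendix B. Universal consistency

### B.1. Estimation of $q$

The set $O$ is covered by countably many dyadic cubes of finite $\pi$-measure. Fix one of them, $C_*$. For $x\in C_*$, put $\pi_k=\pi(C_k(x)\cap C_*)$. For $\pi$-almost every $x$, all the $\pi_k$ are positive, and then all the $j_i$ are finite by recurrence.

Let $t_k=\max\{j_i:k(i)=k\}$ be the end of stage $k$, with $t_{-1}=0$. Let $a_k=\#\{i:k(i)=k\}\asymp2^{k/\gamma}$. Define
$$N_k(t)=\sum_{j\le t}\mathbf 1_{C_k(x)}(Z_j^-),\qquad F_k(t)=\sum_{j\le t}\mathbf 1_{C_k(x)}(Z_j^-)\,2^{kd}K\big(2^k(Z_j-y)\big).$$

**Lemma B.1.** *For $\pi$-almost every $x\in C_*$, almost surely,*
$$\max_{t\le t_k}|N_k(t)-\pi_k\Lambda_t|=o(2^{k/\gamma}).\tag{B.1}$$
*For $\pi\otimes\mathrm{Leb}$-almost every $(x,y)\in C_*\times\mathbf R^d$, almost surely,*
$$\max_{t\le t_k}|F_k(t)-q(x,y)\pi_k\Lambda_t|=o(2^{k/\gamma}).\tag{B.2}$$

*Proof.* Apply Proposition A.4 in setting (S1) with $\theta=2^{1/\gamma}$, and in setting (S2) with $\theta=2^{1/\gamma-d}>1$ and $\varrho=\delta$. For $g_{k,j}$, take the summands of $N_k$ and $F_k$ divided by $\pi_k$. In both cases $n_k$ is a constant multiple of $2^{k/\gamma}/\pi_k$. We obtain the two estimates over the range $\{t:\pi_k\Lambda_t\le T2^{k/\gamma}\}$, for every $T$.

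It remains to see that this range eventually contains $t_k$ when $T=2^{1/\gamma}+1$. The cubes are nested, so every visit to $C_k(x)$ up to time $t_k$ is retained. Thus $N_k(t_k)\le m_{t_k}\le2^{(k+1)/\gamma}$. At the last time $t^*$ of the range, we have $N_k(t^*)=(T+o(1))2^{k/\gamma}$, because $\Lambda$ increases by steps of size $c$. Hence $t_k<t^*$ for large $k$. ∎

**Proof of Theorem 2.3.** Put $G_l=F_l-q(x,y)N_l$. For $t_{k-1}<n\le t_k$,
$$m_n\big(\widetilde q_n(x,y)-q(x,y)\big)=\sum_{l=0}^k\big(G_l(t_l\wedge n)-G_l(t_{l-1})\big).$$
By Lemma B.1, the $l$th term is $o(2^{l/\gamma})$ uniformly in $n$, so the sum is $o(2^{k/\gamma})$. Since $m_n\ge2^{k/\gamma}-1$, this proves (i).

As $\widetilde q_n(x,\cdot)$ is a probability density once $m_n\ge1$, part (ii) follows from Fubini's theorem and Scheffé's lemma.

For (iii), note that $j_i$ is a stopping time of the filtration $\mathcal G_j^-=\mathcal G_{j-1}\vee\sigma(Z_j^-)$. Given $\mathcal A_{i-1}=\mathcal G^-_{j_i}$, the variable $Z_{j_i}$ has density $q(Z_{j_i}^-,\cdot)$, and $|Z_{j_i}^--x|\le\sqrt d\,b_i$. The variable $\zeta_i=b_i^{-d}K((Z_{j_i}-y)/b_i)$ is $\mathcal A_i$-measurable. By continuity of $q$ at $(x,y)$,
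$$\mathbf E[\zeta_i\mid\mathcal A_{i-1}]=q(x,y)+o(1),\qquad\mathrm{Var}(\zeta_i\mid\mathcal A_{i-1})=b_i^{-d}\big(\tau^2q(x,y)+o(1)\big),\tag{B.3}$$
with deterministic bounds on the error terms. Since $\sum_ib_i^{-d}/i^2<\infty$, the strong law for martingales gives (iii). ∎

For the central limit theorem, we also need to know that $m_n$ is asymptotically a deterministic function of the number of cycles. Put $\bar t_{-1}=0$ and $\bar t_k=\sum_{l\le k}a_l/\pi_l$. Let $\bar m$ be the continuous function with $\bar m(0)=0$ and slope $\pi_k$ on $[\bar t_{k-1},\bar t_k]$. It is concave and increases to infinity, so
$$1\le\bar m(t')/\bar m(t)\le t'/t\qquad(0<t\le t').\tag{B.4}$$

**Lemma B.2.** *If (B.1) holds, then $m_n\sim\bar m(\Lambda_n)$.*

*Proof.* Uniformly for $t_{k-1}\le n\le t_k$, (B.1) gives
$$m_n=\sum_{l<k}a_l+\pi_k(\Lambda_n-\Lambda_{t_{k-1}})+o(a_k).\tag{B.5}$$
Taking $n=t_k$ shows that $\Lambda_{t_k}-\Lambda_{t_{k-1}}\sim a_k/\pi_k$, and hence $\Lambda_{t_k}\sim\bar t_k$.

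Let $\Lambda_n'$ be the point of $[\bar t_{k-1},\bar t_k]$ nearest to $\Lambda_n$. Then $\Lambda_n'\sim\Lambda_n$. Since $\pi_k\bar t_k\le\sum_{l\le k}a_l=O(a_k)$, we may replace $\Lambda_n$ and $\Lambda_{t_{k-1}}$ in (B.5) by $\Lambda_n'$ and $\bar t_{k-1}$. This gives $m_n=\bar m(\Lambda'_n)+o(a_k)$. We conclude with $m_n\asymp a_k$ and (B.4). ∎

### B.2. Local finiteness cannot be removed

**Proof of Theorem 2.5.** The construction is a diagonal argument, in the spirit of [1]. The chain will make rare but very long excursions on thin sets, during which it imitates a uniform sample.

Suppose that $q_n^*$ is consistent in probability, almost everywhere, for every model satisfying Assumption 2.1. Here $Z_n^-=Z_{n-1}$, and the inter-jump times are standard exponential and independent of $(Z_n)$. Put
$$\phi_n=8\int_{(0,1/2)^2}\min\{|q_n^*(x,y)-1|,1/2\}\,dx\,dy\in[0,1].$$
Let $\mathbf P^*$ be the law under which the $Z_j$ are i.i.d. uniform, that is, $q\equiv1$. Then $\phi_n\to0$ in probability under $\mathbf P^*$, and so under every law absolutely continuous with respect to $\mathbf P^*$.

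*Models of depth $k$.* The labels are $0$ and the pairs $(l,i)$ with $1\le l\le k$ and $1\le i\le r_l$. A chain of labels starts from $0$. From $0$ it moves to $(l,1)$ with probability $\varepsilon_l$, for each $l$, and otherwise stays at $0$. From $(l,1)$ it runs through $(l,2),\dots,(l,r_l)$ and returns to $0$.

The labels $e$ carry disjoint Borel sets $A_e\subset E$ of positive measure. Given the labels, the $Z_j$ are independent and uniform on the corresponding sets. Since $Z_j$ reveals its label, $(Z_j)$ is a Markov chain with a transition density. Points outside all the $A_e$ are given the transitions of label $0$. At depth $0$, take $A_0=(0,1/2)$ and $r_0=1$.

*From depth $k-1$ to depth $k$.* Put $\varepsilon_k=2^{-k}/(100\,r_{k-1})$. First consider an auxiliary process. It follows the model of depth $k-1$, except that label $0$ leads with probability $\varepsilon_k$ to an absorbing label, in which the $Z_j$ are uniform on $E$. Absorption is almost sure, so the law of this process is absolutely continuous with respect to $\mathbf P^*$. Choose $r_k>r_{k-1}$ such that $\mathbf E\phi_{r_k}<1/10$ for this process.

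Now replace the absorbing label by $(k,1),\dots,(k,r_k)$, with
$$A_{(k,i)}=\{u\in E:\ Nu\bmod1\in[(i-1)h,ih)\},$$
where $N$ is an integer. Remove these sets from all the older ones. Choose $h<1/r_k$ so small that each older set loses at most a fraction $2^{-k}/(100(r_k+1))$ of its measure, whatever $N$ is. The removal then changes $\mathbf E\phi_{r_k}$ by at most $1/100$.

As $N\to\infty$, the densities $\mathbf 1_{A_{(k,i)}}/h$ and their tensor products converge weak-$*$ in $L^\infty$ to $1$. Also, an excursion through the new labels cannot end by time $r_k$. Hence, for large $N$, the model of depth $k$ satisfies $\mathbf E\phi_{r_k}<1/5$.

*The limit model.* Keep all the labels, and let $A_e$ be the intersection of its successive versions, which has positive measure. The label chain is irreducible and recurrent. Thus $(Z_j)$ is Harris recurrent, with invariant measure
$$\pi=\mathrm{Unif}(A_0)+\sum_{k\ge1}\varepsilon_k\sum_{i\le r_k}\mathrm{Unif}(A_{(k,i)}).$$

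The laws of $(Z_0,\dots,Z_{r_k})$ in this model and in the model of depth $k$ differ in total variation by at most $r_k\sum_{l>k}\varepsilon_l+1/100\le1/50$. So $\mathbf E\phi_{r_k}<1/4$ for all $k$.

On the other hand, $0.49\le\mathrm{Leb}(A_0)\le1/2$ and $\sum_k\varepsilon_k\le1/100$, so $q\ge3/2$ on $A_0^2$. Consistency would give $\liminf_n\mathbf E\phi_n\ge4\,\mathrm{Leb}(A_0)^2>0.9$, a contradiction. ∎

## Appendix C. Central limit theorem

In the null recurrent case, $m_n$ need not be equivalent to a deterministic sequence, so Anscombe's theorem is not available. The next lemma takes its place.

Let $N(t)=\#\{l\ge0:L_1+\dots+L_l\le t\}$ and $U(t)=\mathbf EN(t)$. Both vanish for $t<0$, and $U(t)\to\infty$. Put $\vartheta_n=\iota_n/U(n)$.

**Lemma C.1.** *(i) The sequence $(\vartheta_n)$ is asymptotically tight in $(0,\infty)$.*

*(ii) For each $n$, let $(\mathcal E_j^n)_{j\ge0}$ be a complex $(\mathcal G_j)$-martingale with $\mathcal E_0^n=1$. Suppose that these martingales are bounded by a common constant, and that $\sup_{i\ge0}|\mathcal E^n_{\sigma_{i+1}}-\mathcal E^n_{\sigma_i}|\to0$ in probability. Then, for every compactly supported Lipschitz function $\psi$,*
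$$\mathbf E\big[(\mathcal E^n_\infty-1)\,\psi(\vartheta_n)\big]\to0.$$

*Proof.* (i) We have $\mathbf E\vartheta_n\le1$. Since $\sum_{i\le N(n)}(L_i\wedge n)\le2n$, Wald's identity gives $U(n)\,\mathbf E(L_1\wedge n)\le2n$. Therefore
$$\mathbf P(\vartheta_n\le\varepsilon)\le\mathbf P(\sigma_1>n/2)+\mathbf P\Big(\sum_{i\le\varepsilon U(n)}(L_i\wedge n)>n/2\Big)\le o(1)+4\varepsilon.$$

(ii) Let $\psi$ have Lipschitz constant $A$ and vanish on $[T,\infty)$, with $T>0$. Put
$$\Psi_i=\mathbf E[\psi(\vartheta_n)\mid\mathcal H_i],\qquad\Gamma_i=\Psi_{i+1}-\Psi_i,\qquad I=\lceil TU(n)\rceil.$$
The variable $\psi(\vartheta_n)$ is determined by $\sigma_1,\dots,\sigma_I$, so it equals $\Psi_1+\sum_{1\le i<I}\Gamma_i$.

On $\{\sigma_i>n\}$ we have $\Gamma_i=0$. On $\{\sigma_i\le n\}$ we have $\Psi_{i+1}=\varphi_i(n-\sigma_i-L_i)$, where $\varphi_i(t)=\mathbf E\,\psi\big((i+N(t))/U(n)\big)$. For $t\ge0$, the monotonicity of $N$ and the renewal equation $U(t)=1+\mathbf EU(t-L_1)$ give
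$$\mathbf E|\varphi_i(t)-\varphi_i(t-L_1)|\le\frac A{U(n)}\,\mathbf E\big[U(t)-U(t-L_1)\big]=\frac A{U(n)}.$$
Hence $\mathbf E[\,|\Gamma_i|\mid\mathcal H_i]\le2A/U(n)$. The $\Gamma_i$ are also uniformly bounded and $\mathcal H_{i+1}$-measurable. Expanding the square, we obtain
$$\sup_n\mathbf E\Big[\Big(\sum_{i<I}|\Gamma_i|\Big)^2\Big]<\infty.\tag{C.1}$$

Finally, $\Gamma_i$ is $\mathcal G_{\sigma_{i+1}}$-measurable and is centered given $\mathcal G_{\sigma_{i-1}}$. Optional stopping yields
$$\mathbf E\big[(\mathcal E^n_\infty-1)\psi(\vartheta_n)\big]=\mathbf E\big[(\mathcal E^n_{\sigma_1}-1)\Psi_1\big]+\sum_{1\le i<I}\mathbf E\big[(\mathcal E^n_{\sigma_{i+1}}-\mathcal E^n_{\sigma_{i-1}})\Gamma_i\big].$$
This tends to zero by (C.1), the Cauchy–Schwarz inequality and bounded convergence. ∎

**Proof of Theorem 2.4.** Fix $x$ such that all the $\pi_k$ are positive and (B.1) holds almost surely. Write $q=q(x,y)$. With the notation of (B.3), put
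$$\Delta_i=\zeta_i-\mathbf E[\zeta_i\mid\mathcal A_{i-1}],\qquad M_m=\sum_{i\le m}\Delta_i.$$
The Hölder condition gives $\mathbf E[\zeta_i\mid\mathcal A_{i-1}]=q+O(b_i^s)$. Since $\Sigma_m^2\asymp m^{1+\gamma d}$,
$$\frac{m_n}{\Sigma_{m_n}}\big(\widetilde q_n(x,y)-q\big)=\frac{M_{m_n}}{\Sigma_{m_n}}+O\big(m_n^{(1-\gamma(d+2s))/2}\big).$$
The first two claims will follow once we show that $M_{m_n}/\Sigma_{m_n}$ converges in law to $\mathcal N(0,\tau^2q)$.

*Step 1: equicontinuity.* Fix $T$. For $i\le Tm$, we have $|\Delta_i|=O(m^{\gamma d})=o(\Sigma_m)$, and the conditional variance of $\Delta_i$ is $O(\Sigma_m^2/m)$. Burkholder's inequality [13, Theorem 2.11] states that
$$\mathbf E\max_l|M_l|^4\le C\big(\mathbf E\langle M\rangle^2+\mathbf E\max_i|\Delta_i|^4\big).$$
Applying it on $O(1/\varepsilon)$ blocks of length $\lceil\varepsilon m\rceil$, we get
$$\limsup_{m\to\infty}\ \Sigma_m^{-4}\,\mathbf E\max_{\substack{l,l'\le Tm\\|l-l'|\le\varepsilon m}}|M_l-M_{l'}|^4\le C_T\,\varepsilon.\tag{C.2}$$

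For $t>0$, let $X^n(t)=M_m/\Sigma_m$ with $m=\lceil\bar m(cU(n)t)\rceil$. Note that $\Sigma_l/\Sigma_{l'}\to1$ when $l/l'\to1$. By (B.4) and (C.2), the processes $X^n$ are asymptotically equicontinuous in probability on compact subsets of $(0,\infty)$. By (C.2), Lemma B.2 and Lemma C.1(i),
$$M_{m_n}/\Sigma_{m_n}-X^n(\vartheta_n)\to0\quad\text{in probability}.\tag{C.3}$$

*Step 2: asymptotic independence.* Fix $t>0$ and $\omega\in\mathbf R$, and let $m=\lceil\bar m(cU(n)t)\rceil$. For $i\le m$, put $\chi_i=\mathbf E[e^{\mathrm i\omega\Delta_i/\Sigma_m}\mid\mathcal A_{i-1}]$. By Taylor's formula and (B.3), we have $\chi_i=1+O(1/m)$ and $\prod_{i\le m}\chi_i\to e^{-\omega^2\tau^2q/2}$, with deterministic error bounds. For large $n$, the process
$$\mathcal E_j^n=\prod_{i\le m\wedge m_j}\frac{e^{\mathrm i\omega\Delta_i/\Sigma_m}}{\chi_i}$$
is therefore bounded by a constant. It is a $(\mathcal G_j)$-martingale, because the factor added at time $j$, if there is one, has mean $1$ given $\mathcal G_j^-$.

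Lemma B.2 and (B.4) give $m_{\sigma_{i+1}}/m_{\sigma_i}\to1$. Hence, almost surely,
$$\sup_{i\ge0}\big(m\wedge m_{\sigma_{i+1}}-m\wedge m_{\sigma_i}\big)=o(m).$$
The partial products with $l$ and $l'$ factors differ by at most $C(|M_l-M_{l'}|/\Sigma_m+|l-l'|/m)$. By (C.2), the hypothesis of Lemma C.1(ii) holds. Consequently, for every compactly supported Lipschitz $\psi$,
$$\mathbf E\Big[\big(e^{\mathrm i\omega X^n(t)}-e^{-\omega^2\tau^2q/2}\big)\psi(\vartheta_n)\Big]\to0.\tag{C.4}$$

*Step 3: conclusion.* Given $\varepsilon>0$, choose a compact interval of $(0,\infty)$ that contains $\vartheta_n$ with probability at least $1-\varepsilon$ for large $n$. Take finitely many nonnegative Lipschitz functions $\psi_l$ whose sum is at most $1$ and equals $1$ on this interval, with $\psi_l$ supported near a point $u_l$ of the interval. By Step 1, if the supports are small enough,
$$\limsup_n\mathbf E\Big|e^{\mathrm i\omega X^n(\vartheta_n)}-\sum_l\psi_l(\vartheta_n)e^{\mathrm i\omega X^n(u_l)}\Big|\le2\varepsilon.$$
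With (C.4), this gives $\limsup_n|\mathbf Ee^{\mathrm i\omega X^n(\vartheta_n)}-e^{-\omega^2\tau^2q/2}|\le3\varepsilon$. By (C.3), the convergence in law follows.

If $\pi$ is finite and $\pi_k\asymp2^{-\kappa k}$, then $\bar t_k\asymp2^{k(1/\gamma+\kappa)}$ and $\Lambda_n\sim n$. Lemma B.2 gives $m_n\asymp n^{1/(1+\gamma\kappa)}$. The last claim follows because $m/\Sigma_m\asymp m^{(1-\gamma d)/2}$. ∎

## Appendix D. The estimator with deterministic bandwidths

**Lemma D.1.** *In setting (S3), let $u_j=u_1j^{-a}$ with $0<aD<1$. For almost every $z$, and for every bounded measurable $G$ supported in $B(0,2\delta)$,*
$$\frac1n\sum_{j\le n}u_j^{-D}G\Big(\frac{V_j-z}{u_j}\Big)\to f(z)\int G\quad\text{a.s.}$$
*Under the hypotheses of Theorem 2.6(iii), this holds for every $z$ in $E$, respectively in $E^2$.*

*Proof.* By linearity, we may suppose that $G$ is a probability density. Put $g_j=u_j^{-D}G((\cdot-z)/u_j)$ and $J_k=\{j:2^k\le j^a<2^{k+1}\}$. Let $g_{k,j}=g_{j'}$, where $j'$ is the element of $J_k$ nearest to $j$.

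Dilations act continuously on $L^1$, so Proposition A.4 applies with $\theta=2^{1/a-D}$ and $\varrho=2\delta u_1$. Here $n_k\asymp2^{k/a}$ and $\Lambda_t\sim t$. Thus
$$\max_{t\in J_k}\Big|\sum_{j\in J_k,\ j\le t}\big(g_j(V_j)-f(z)\big)\Big|=o(2^{k/a})\quad\text{a.s.}$$
Summing over the blocks proves the first claim.

Under Doeblin's condition, $V$ is uniformly ergodic [16, Theorem 16.0.2]. Let $\Pi$ be its kernel. The operator $\Pi^l-\nu$ has norm at most $2$ on $L^1(\nu)$ and geometrically small norm on $L^\infty(\nu)$. By interpolation, its norm on $L^2(\nu)$ is geometrically small too.

Continuity of $f$ gives $\nu(g_j)\to f(z)$ and $\nu(g_j^2)=O(j^{aD})$. So, for the stationary chain, $n^{-1}\sum_{j\le n}g_j(V_j)$ has variance $O(n^{aD-1})$. It converges almost surely along $n=\lfloor b^k\rfloor$ for each $b>1$, and hence along all $n$ because the terms are nonnegative. This convergence is a tail event, and the law of $V_n$ tends to $\nu$ in total variation. It therefore holds for every initial law. ∎

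**Proof of Theorem 2.6.** Part (i) follows from Lemma D.1, applied with $G=K\otimes K$ to the numerator and with $G=K$ to the denominator.

For (ii), put $A_j=w_j^{-d}K((Z_j^--x)/w_j)$, $\zeta_j=w_j^{-d}K((Z_j-y)/w_j)$ and $\bar\zeta_j=\mathbf E[\zeta_j\mid\mathcal G_j^-]$. With $q=q(x,y)$,
$$\widehat q_n(x,y)-q=\frac{\sum_{j\le n}A_j(\zeta_j-\bar\zeta_j)+\sum_{j\le n}A_j(\bar\zeta_j-q)}{\sum_{j\le n}A_j}.$$
The denominator is equivalent to $np(x)$. The second sum in the numerator is $O(\sum_{j\le n}A_jw_j^s)=O(nw_n^s)$. This is $o(\sqrt n\,w_n^{-d})$ because $\beta>1/(2d+2s)$.

The first sum is a martingale whose increments are $O(w_n^{-2d})=o(\sqrt n\,w_n^{-d})$. By Lemma D.1 with $G=K^2$ and summation by parts, its bracket is
$$\sum_{j\le n}A_j^2w_j^{-d}\big(\tau^2q+o(1)\big)=\Big(\frac{\tau^4p(x)q}{1+2\beta d}+o(1)\Big)nw_n^{-2d}.$$
The martingale central limit theorem [13, Corollary 3.1] gives (ii). Part (iii) follows in the same way from the last statement of Lemma D.1.

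For (iv), take $E=(0,\ell)^d$, $\Phi_z(t)=z+te_1$, $\lambda=1$ and $q(x,y)=g(y)$. Here $e_1$ is the first basis vector, and $g$ is a Lipschitz density which is positive on $E$, zero outside $E$, and bounded by $2\ell^{-d}$. Let $Z_0$ have density $g$.

The $Z_j^-$ are then i.i.d., with density $p(x)=\int_0^\infty e^{-t}g(x-te_1)\,dt\in(0,2\ell^{-d}]$ on $E$. Moreover $Z_j$ is independent of $Z_j^-$, and $Y_2,Y_4,\dots$ are independent. Take $\ell$ large, and take $x,y\in E$ at distance greater than $\delta\max(v_1,w_1)$ from $\partial E$. Let $A_j$ and $B_j$ now denote the $j$th terms of the denominator and of the numerator, and put $D_n=\sum_{j\le n}A_j$.

Suppose that $\alpha d>1$ or $2\beta d>1$. For large $\ell$, one of the sums $\sum_j\mathbf P(A_j\ne0)$ and $\sum_j\mathbf P(B_j\ne0)$ is less than $1$. With positive probability, $\widehat q_n(x,y)=0$ for all $n$.

The remaining case is $\max(\alpha d,2\beta d)=1$. Convergence to $g(y)$ would imply $B_j-g(y)A_j=o(D_j)$. However, for some $\varepsilon>0$ and all large $j$,
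$$\mathbf P\big(|B_j-g(y)A_j|\ge\varepsilon j\big)\ge\varepsilon/j.$$
When $\alpha d=1$, this comes from the event that $A_j$ is of order $j$ while $|Z_j-y|\ge\delta w_j$. When $\alpha d<1=2\beta d$, it comes from the event that $B_j$ is of order $j$, since $A_j=o(j)$.

By independence along the even indices, such a $j$ occurs in $(n,2n]$ with probability at least some $c_0>0$. Since $\mathbf ED_{2n}=O(n)$, there is a constant $C$ with $\mathbf P(D_{2n}>Cn)\le c_0/2$. Thus, with probability at least $c_0/2$, the inequality $|B_j-g(y)A_j|\ge(\varepsilon/C)D_j$ holds for infinitely many $j$. Strong consistency fails. ∎
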